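# ALMOST EVERYWHERE CONVERGENCE OF ITERATED *I*-PROJECTIONS FOR TWO GIVEN MARGINALS

Claude

*Autonomous unpublished manuscript*

Iterative proportional fitting of two marginals is studied on arbitrary measurable spaces, assuming that some distribution with these marginals has finite *I*-divergence from the initial distribution $R$. If $R$ has a density with respect to a product of σ-finite measures, the densities of the iterates converge almost everywhere to that of the *I*-projection, with pointwise error $o(n^{-\kappa})$ for every $\kappa<1/6$. No positivity, boundedness, continuity or moment condition is required. For general $R$, almost everywhere convergence holds if the divergences between consecutive iterates are summable with the weight $(\log\log n)^2$. No weight of smaller order suffices. In particular, the iterates may diverge almost everywhere although the *I*-projection has $R$-density between $1/2$ and $2$.

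*Key words and phrases.* *I*-projection, iterative proportional fitting, Sinkhorn's algorithm, almost everywhere convergence, Weyl multiplier.

## 1. Introduction

Let $\mu$ and $\nu$ be PD's (probability distributions) on arbitrary measurable spaces $X$ and $Y$, and let $R$ be a PD on $X\times Y$. For PD's with $R$-densities $p,p'$ we write

$$I(P\|P')=\int p\log\frac p{p'}\,dR,\quad |P-P'|=\int|p-p'|\,dR,\quad H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2dR .$$

The distance $H$ will also be used for finite measures.

For odd $n$, let $\mathcal E_n$ be the set of PD's with first marginal $\mu$. For even $n$, let it be the set of those with second marginal $\nu$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$. Our standing hypothesis is

$$I(P\|R)<\infty\quad\text{for some }P\in\mathcal E. \tag{1.1}$$

Since $\mathcal E$ is convex and variation-closed, $I(\cdot\|R)$ then has a unique minimizer $Q$ on $\mathcal E$, the *I*-projection of $R$ (Csiszár [6], Theorem 2.1). The iterative proportional fitting procedure (IPFP), or Sinkhorn's algorithm, starts from $Q_0=R$ and takes for $Q_n$ the *I*-projection of $Q_{n-1}$ on $\mathcal E_n$. We denote the $R$-densities of $Q_n$ and $Q$ by $q_n$ and $q$, and set

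$$\varepsilon_n=I(Q_n\|Q_{n-1}).$$

Theorem 3.2 of [6] states that on a finite set, under the analogue of (1.1), cyclic *I*-projections on linear sets converge to the *I*-projection on their intersection, pointwise and in variation. On general spaces these are different assertions. Kullback [10] considered the IPFP for bivariate densities, but a gap in his argument was pointed out in [6].

Later work has mainly concerned convergence in variation or in divergence. Rüschendorf [14] proved it under regularity conditions. For $dR$ proportional to $e^{-c}d(\mu\times\nu)$ on Polish spaces, Nutz and Wiesel [13] treated continuous $c\ge0$ with an exponential moment. Ghosal and Nutz [8] obtained the rate $O(1/n)$ in divergence under growth and moment conditions. Brannan and Gerolin [1] proved convergence, including $L_1$-convergence of the logarithms of the normalized scaling factors, for integrable $c$ with an integrable separable lower bound. Such conclusions by themselves give almost everywhere convergence only along subsequences. The whole sequence converges pointwise when, for instance, a geometric rate is available, as under the boundedness or regularity assumptions of [4] and [5]. We know of no earlier pointwise theorem for general measurable densities.

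Here the pointwise assertion of [6] is extended, for two marginal constraints, to arbitrary spaces. Section 2 contains estimates valid under (1.1) alone. Convergence in variation comes out on the way and serves as a tool.

In Section 3 we prove the main result: if $R$ has a density with respect to a product of σ-finite measures, then (1.1) implies $q_n-q=o(n^{-\kappa})$ almost everywhere for every $\kappa<1/6$. For arbitrary $R$ we give two sufficient conditions for almost everywhere convergence, one being $\sum\varepsilon_n(\log\log n)^2<\infty$. Section 4 shows that this weight is best possible. Consequently the density hypothesis of the main result cannot be omitted. Three or more marginals are not treated.

Several ideas come from the linear theory. The square function of Lemma 2.1 is modeled on those of Burkholder and Chow [3] and Stein [16], and (2.7) is an analogue of Sakai's inequality [15] for orthogonal projections. Reduction to dyadic times followed by the Rademacher–Menshov argument is the approach of Gaposhkin [7] to normal operators. Section 4 starts from Menshov's example based on the Hilbert matrix, see [9].

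## 2. General estimates for the iterates

The function $\phi(s,t)=s\log(s/t)-s+t$ of $s,t\ge0$ satisfies

$$\phi(s,t)\ge(\sqrt s-\sqrt t)^2,\qquad \phi(s,t)\ge\frac{(s-t)^2}{2\max(s,t)}. \tag{2.1}$$

In particular, $H^2\le I$.

Let $\lambda_n=\mu$ for odd $n$ and $\lambda_n=\nu$ for even $n$. If $I(Q\|Q_{n-1})<\infty$, then $\lambda_n$ has finite divergence from the corresponding marginal of $Q_{n-1}$. Let $e^{u_n}$ be its density with respect to that marginal. Then $q_n=q_{n-1}e^{u_n}$, $\int u_n\,d\lambda_n=\varepsilon_n$, and

$$I(P\|Q_{n-1})=I(P\|Q_n)+\varepsilon_n\qquad(P\in\mathcal E_n). \tag{2.2}$$

Taking $P=Q$, we see by induction that all iterates exist and that

$$\textstyle\sum_n\varepsilon_n\le I(Q\|R). \tag{2.3}$$

Write $\|\cdot\|$ for the norm of $L_2(\mu)$ or $L_2(\nu)$, and $u^-=\max(-u,0)$. Since $\int e^{-u_n}d\lambda_n\le1$, we have

$$\int(e^{-u_n}-1+u_n)\,d\lambda_n\le\varepsilon_n,\qquad\text{hence}\qquad\|u_n^-\|\le\sqrt{2\varepsilon_n}. \tag{2.4}$$

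The monotonicity in the first lemma is known, see Léger [11] and [8], Lemma 4.1. We also need the remainder term.

**LEMMA 2.1.** *For $n\ge2$ the PD's $Q_n$ are mutually equivalent, and*

$$I(Q_n\|Q_{n+2})\le\varepsilon_n-\varepsilon_{n+2}. \tag{2.5}$$

*Consequently $n\varepsilon_n\to0$, and $G^2=\sum_{n\ge2}n(\sqrt{q_{n+2}}-\sqrt{q_n})^2$ is $R$-integrable.*

PROOF. The quantity $I(Q_n\|Q_{n+1})$ equals the divergence of the relevant marginal of $Q_n$ from $\lambda_{n+1}$. As $\lambda_{n+1}$ is a marginal of $Q_{n-1}$, this is at most $\varepsilon_n$. In particular $Q_n\ll Q_{n+1}\ll Q_n$. Now (2.5) follows from (2.2) at step $n+2$ with $P=Q_n$.

Thus the summable sequence $(\varepsilon_n)_{n\ge2}$ is nonincreasing along each parity, so $n\varepsilon_n\to0$. Finally,

$$\int G^2dR\le\sum_{n\ge2}n(\varepsilon_n-\varepsilon_{n+2})\le3\sum_n\varepsilon_n.\qquad\square$$

Let $\tilde Q_n$ be the measure with $R$-density $\tilde q_n=\min(q_n,q_{n+1})$. Clearly $H^2(\tilde Q_n,Q_n)\le\varepsilon_{n+1}$.

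**LEMMA 2.2.** *Let $n\ge1$ and let $s$ be a probability density with respect to $R$. Suppose that $\log(q_n/s)=\alpha(x)+\beta(y)$ holds $\tilde Q_n$-a.e., where $\alpha\in L_1(\mu)$ and $\beta\in L_1(\nu)$. Then*

$$\int\phi(\tilde q_n,s)\,dR\le\int\alpha\,d\mu+\int\beta\,d\nu+\varepsilon_{n+1}+\sqrt{2\varepsilon_{n+1}}\,\big(\|\alpha^-\|+\|\beta^-\|\big). \tag{2.6}$$

PROOF. The two marginals of $\tilde Q_n$ are $(1-\rho_i)\lambda_i$, $i=n,n+1$. Here $\rho_i\in[0,1]$ is the conditional expectation of $1-\tilde q_n/q_i$ under $Q_i$, given the relevant coordinate. By Jensen's inequality and (2.1),

$$\|\rho_i\|^2\le\int\frac{(q_i-\tilde q_n)^2}{q_i}\,dR\le2\varepsilon_{n+1}.$$

Since $\phi(\tilde q_n,q_n)\le\phi(q_{n+1},q_n)$,

$$\int\phi(\tilde q_n,s)\,dR=\int(\alpha+\beta)\,d\tilde Q_n+\int\phi(\tilde q_n,q_n)\,dR\le\int(\alpha+\beta)\,d\tilde Q_n+\varepsilon_{n+1}.$$

Insert the marginals and use $-\int\alpha\rho_i\,d\mu\le\|\alpha^-\|\,\|\rho_i\|$, together with the same bound for $\beta$. □

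**LEMMA 2.3.** *If $1\le m<n$ and $n-m$ is even, then*

$$H^2(Q_m,Q_n)\le11\sum_{m<i\le n}\varepsilon_i. \tag{2.7}$$

*Moreover $|Q_n-Q|\to0$, and equality holds in (2.3).*

PROOF. For $0\le m<n$, Lemma 2.2 and (2.4) give

$$\int\phi(\tilde q_n,q_m)\,dR\le\varepsilon_{n+1}+\sum_{m<i\le n}\big(\varepsilon_i+2\sqrt{\varepsilon_i\varepsilon_{n+1}}\big). \tag{2.8}$$

Let $\Delta$ be the sum in (2.7). Half of its indices have the parity of $n+1$, and for these $\varepsilon_i\ge\varepsilon_{n+1}$. Hence $(n-m)\varepsilon_{n+1}\le2\Delta$. Using $2\sqrt{\varepsilon_i\varepsilon_{n+1}}\le\varepsilon_i+\varepsilon_{n+1}$, we find that (2.8) is at most $5\Delta$. The triangle inequality yields $H(Q_m,Q_n)\le(\sqrt5+1)\sqrt\Delta$, proving (2.7).

As also $H(Q_n,Q_{n+1})\to0$, the iterates converge in variation to some $Q'$, necessarily in $\mathcal E$. Take $m=0$ in (2.8). By the Cauchy–Schwarz inequality,

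$$\sum_{i\le n}\sqrt{\varepsilon_i\varepsilon_{n+1}}\le\big(n\varepsilon_{n+1}I(Q\|R)\big)^{1/2}\to0.$$

Fatou's lemma now gives $I(Q'\|R)\le\sum\varepsilon_i\le I(Q\|R)$, so $Q'=Q$. □

## 3. Convergence almost everywhere

**THEOREM 3.1.** *Suppose that (1.1) holds and that $R$ is absolutely continuous with respect to a product of two σ-finite measures. Then for $R$-almost every $(x,y)$,*

$$q_n(x,y)-q(x,y)=o(n^{-\kappa})\qquad\text{for every }\kappa<1/6. \tag{3.1}$$

**COROLLARY 3.1.** *Suppose that (1.1) holds and that $R$ is equivalent to $\mu\times\nu$. Write $q_n=a_n(x)b_n(y)$. There are constants $c_n>0$ and positive functions $a,b$ with $q=a(x)b(y)$ such that, for every $\kappa<1/6$,*

$$a_n/c_n-a=o(n^{-\kappa})\quad\mu\text{-a.e.},\qquad c_nb_n-b=o(n^{-\kappa})\quad\nu\text{-a.e.}$$

REMARK. The estimate (3.1) is not asserted to be uniform in $(x,y)$, and we do not claim that $1/6$ is the best exponent. Already for $2\times2$ tables the error can be of order $1/n$, see [2].

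We shall use the following identity. Monotone truncation of the two summands of a log-density is a familiar device, cf. [12].

**LEMMA 3.1.** *Let $P,P'\ll R$ be PD's with $dP/dP'=e^{\alpha(x)-\beta(y)}$, where $\alpha,\beta$ are real-valued. For every bounded nondecreasing function $T$,*

$$\int|T(\alpha)-T(\beta)|\,|p-p'|\,dR=\int T(\alpha)\,d(P_X-P'_X)-\int T(\beta)\,d(P_Y-P'_Y),$$

*where the subscripts denote marginals.*

PROOF. The product $(T(\alpha)-T(\beta))(p-p')$ is nonnegative, and its integral is the right side. □

PROOF OF THEOREM 3.1. The PD $Q_2$ has a density with respect to a product measure, so it is absolutely continuous with respect to the product of its own marginals. These are equivalent to $\mu$ and $\nu$ by Lemma 2.1. Hence $Q_n$ $(n\ge2)$ and $Q$ have $(\mu\times\nu)$-densities $f_n$ and $f$, and we may take

$$f_n(x,y)=f_2(x,y)\,e^{U_n(x)+V_n(y)}$$

with real-valued $U_n,V_n$. On $\{q_2=0\}$ the later $q_n$ and $q$ vanish. Also, $q_n/q_2=f_n/f_2$ and $q/q_2=f/f_2$ hold $Q_2$-a.e. We may therefore work with either set of densities and discard $(\mu\times\nu)$-null sets.

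Let $d_n$ be the sum of the variation distances of the marginals of $Q_n$ from $\mu$ and $\nu$. Pinsker's inequality gives $d_n\le\sqrt{2\varepsilon_{n+1}}=o(n^{-1/2})$.

Fix $m,n\ge2$, and put $\alpha=U_m-U_n$ and $\beta=V_n-V_m$. Let $\Lambda(x,y)$ be the closed interval with endpoints $\alpha(x)$ and $\beta(y)$. Lemma 3.1 with $T(t)=\operatorname{sgn}(t-c)$ shows that

$$\int_{\{c\in\Lambda(x,y)\}}|f_m-f_n|\,d\mu\,d\nu\le d_m+d_n\qquad\text{for every real }c. \tag{3.2}$$

*(a) A weighted estimate.* Put $\Theta(s,t)=|s-t|/\max(s,t)$, with $\Theta(0,0)=0$. Where $f_2>0$ we have $\Theta(f_m,f_n)=1-e^{-|\Lambda|}$, where $|\Lambda|$ is the length of $\Lambda$.

Consider the four corners $\zeta$ of a rectangle $\{x,x'\}\times\{y,y'\}$ and the four numbers $\alpha(x),\alpha(x'),\beta(y),\beta(y')$. We claim that a longest interval among the $\Lambda(\zeta)$ contains one of the two numbers not used in its definition.

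By symmetry, let this interval be $[\alpha(x),\beta(y)]$. Maximality gives $\alpha(x')\ge\alpha(x)$ and $\beta(y')\le\beta(y)$. If the claim failed, then $\alpha(x')>\beta(y)$ and $\beta(y')<\alpha(x)$, and $\Lambda(x',y')$ would be longer. This proves the claim.

Looking at a corner with a longest interval, we obtain

$$\min_\zeta f_m(\zeta)\cdot\Theta(f_m,f_n)(x,y)\le\sum_\zeta\sum_c1_{\{c\in\Lambda(\zeta)\}}\,|f_m(\zeta)-f_n(\zeta)|,$$

where $c$ runs over the two numbers not used in defining $\Lambda(\zeta)$. Integrate over $x,x',y,y'$. In each of the eight terms on the right, $c$ does not depend on the two variables making up $\zeta$, so (3.2) applies. Now let $m\to\infty$ along a subsequence for which $f_m\to f$ a.e. By Fatou's lemma,

$$\int W\,\Theta(f,f_n)\,d\mu\,d\nu\le8d_n,\qquad W(x,y)=\int\min_\zeta f(\zeta)\,d\mu(x')\,d\nu(y'). \tag{3.3}$$

The weight $W$ is positive a.e. on $\{f>0\}$. Indeed, for $N=\{f>0,\ W=0\}$, the rectangles with all corners in $N$ form a null set. By two applications of the Cauchy–Schwarz inequality, their measure is at least $((\mu\times\nu)(N))^4$.

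*(b) The set where $f>0$.* Fix $0<\kappa<1/6$ and $r\in\{0,1\}$, and let $n_j=2j^3+r$. Since $\sum_jj^{3\kappa}d_{n_j}<\infty$, (3.3) gives $\Theta(f,f_{n_j})=o(j^{-3\kappa})$ a.e. on $\{f>0\}$. Thus $\sqrt{q_{n_j}}-\sqrt q=o(j^{-3\kappa})$ there.

If $n_j\le n<n_{j+1}$ and $n\equiv r\pmod2$, Lemma 2.1 gives, almost everywhere,

$$|\sqrt{q_n}-\sqrt{q_{n_j}}|\le G\Big(\sum_{n_j\le i<n_{j+1}}\frac1i\Big)^{1/2}=O(j^{-1/2}).$$

Since $3\kappa<1/2$, it follows that $q_n-q=o(n^{-\kappa})$. Letting $\kappa\uparrow1/6$ along a sequence proves (3.1) on $\{f>0\}$.

*(c) The set where $f=0<f_2$.* Call $x$ and $x'$ equivalent if $\sup_n|U_n(x)-U_n(x')|<\infty$. The equivalence classes are measurable.

By (b), the set $\Gamma$ on which the sequence $U_n(x)+V_n(y)$ is bounded has $Q(\Gamma)=1$. Each section $\{x:(x,y)\in\Gamma\}$ lies in one class. For $\nu$-almost every $y$ the section has positive $\mu$-measure, because $f(\cdot,y)$ has integral $1$ over it. Hence the countably many classes of positive measure carry the first marginal of $Q$, which is $\mu$. The same argument applies to the classes in $Y$ defined by $V_n$.

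It suffices, then, to consider a set $E=\{f=0<f_2\}\cap(A\times B)$ of positive measure, where $A$ and $B$ are classes. Choose $(x_0,y_0)\in E$ and put $t_n=e^{U_n(x_0)+V_n(y_0)}$. At each point of $E$, the sequence $f_n/t_n$ is bounded above and bounded away from zero. Consequently

$$Q_n(E)\ge t_n\int_E\inf_m(f_m/t_m)\,d\mu\,d\nu, \tag{3.4}$$

and the integral is positive. Since $Q_n(E)\to Q(E)=0$, we get $t_n\to0$.

Apply (3.2) with $c=(U_m(x_0)-V_m(y_0))/2$. For fixed $n$ and $(x,y)\in E$, as $m\to\infty$,

$$\alpha(x)-c=\tfrac12\log t_m+O(1)\to-\infty,\qquad\beta(y)-c=-\tfrac12\log t_m+O(1)\to\infty .$$

Thus $c\in\Lambda(x,y)$ eventually, while $f_m(x,y)\to0$. Fatou's lemma yields $Q_n(E)\le d_n$. By (3.4), $f_n=O(d_n)=o(n^{-1/2})$ at each point of $E$. □

PROOF OF COROLLARY 3.1. By Fubini's theorem there is a point $(x_0,y_0)$ with $q(x_0,y_0)>0$ such that (3.1) holds at that point, at $(x,y_0)$ for almost all $x$, and at $(x_0,y)$ for almost all $y$. With $c_n=a_n(x_0)$, the functions

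$$a_n(x)/c_n=q_n(x,y_0)/q_n(x_0,y_0),\qquad c_nb_n(y)=q_n(x_0,y)$$

converge at the asserted rate. The product of their limits is $q$. The limits are positive a.e. because $Q$ has marginals $\mu$ and $\nu$. □

We turn to PD's $R$ which may be singular with respect to every product measure. Condition (ii) below covers the product form (3.3) of [6], where $\log a$ itself is integrable.

**THEOREM 3.2.** *Let $R$ be any PD satisfying (1.1). Each of the following conditions implies that $q_n\to q$ holds $R$-a.e.:*

(i) $\sum_{n\ge3}\varepsilon_n(\log\log n)^2<\infty$;

(ii) *$q=a(x)b(y)$ with finite nonnegative measurable $a,b$, and $\int\log^+|\log a|\,d\mu<\infty$.*

PROOF. Put $s_l=\sqrt{q_{2^l}}$ for $l\ge1$. For even $n\in[2^l,2^{l+1}]$, the quantity $(\sqrt{q_n}-s_l)^2$ is bounded by the tail of the series $G^2$ starting at $2^l$. Also, $\sum(\sqrt{q_{n+1}}-\sqrt{q_n})^2$ is integrable. So it is enough to prove that $s_l$ converges a.e., and Lemma 2.3 then identifies the limit.

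Assume (i), and let $\Delta_p$ be the sum of $\varepsilon_i$ over $2^{2^p}<i\le2^{2^{p+1}}$. Then $\sum p^2\Delta_p<\infty$. For $h=0,\dots,p$, divide $[2^p,2^{p+1}]$ into intervals of length $2^h$. By (2.7), the squared increments of $s_l$ over the intervals of any one length have total integral at most $11\Delta_p$. Each $[2^p,l]$ is a union of such intervals, at most one of each length. Therefore

$$\int\max_{2^p\le l\le2^{p+1}}(s_l-s_{2^p})^2\,dR\le11(p+1)^2\Delta_p ,$$

and these maxima tend to zero a.e. The sequence $s_{2^p}$ converges a.e. by (2.7), since $\sum\sqrt{\Delta_p}<\infty$.

Assume (ii), and let $n=2^l\ge4$. The factors $a,b$ are positive a.e. with respect to $\mu,\nu$, so $Q_n$ and $Q$ are equivalent. We have $dQ_n/dQ=e^{\alpha(x)-\beta(y)}$ with $\alpha=\sum u_i-\log a$, the sum being over odd $i<n$.

Let $T$ be truncation at $\pm\sqrt n$. Where $|\alpha|\le\sqrt n-1$,

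$$(\sqrt{q_n}-\sqrt q)^2=\tanh(|\alpha-\beta|/4)\,|q_n-q|\le|T(\alpha)-T(\beta)|\,|q_n-q| .$$

Elsewhere use the bound $q_n+q$. The marginals of $Q_n$ are $r\mu$ and $\nu$, where $\delta=|\sqrt r-1|$ satisfies $\|\delta\|^2\le\varepsilon_{n+1}$. By Lemma 3.1 and the inequalities $|r-1|\le2\delta+\delta^2$ and $r+1\le3+2\delta^2$,

$$\begin{aligned}H^2(Q_n,Q)&\le\int T(\alpha)(r-1)\,d\mu+\int_{\{|\alpha|>\sqrt n-1\}}(r+1)\,d\mu\\&\le2n\varepsilon_{n+1}+13\int\min(1,\alpha^2/n)\,d\mu .\end{aligned}$$

We show that this is summable over $n=2^l$. The first term is summable by (2.3) and monotonicity.

For the second, write $u_i=u_i'+u_i''$ with $u_i''=u_i1_{\{u_i>1\}}$. By (2.4), $\|u_i'\|^2\le e\varepsilon_i$ and $\int u_i''d\mu\le e\varepsilon_i$. The last integral is thus at most a constant times

$$\int\min\Big(1,\frac{\log^2a}n\Big)d\mu+\frac1n\Big(\sum_{i\le n}\sqrt{\varepsilon_i}\Big)^2+\frac{I(Q\|R)}{\sqrt n}.$$

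Over dyadic $n$, the first of these terms is summable by (ii), and the third is clearly summable. The second is at most $2n^{-1/2}\sum_{i\le n}\sqrt i\,\varepsilon_i$, whose dyadic sum is at most $7\sum\varepsilon_i$. Hence $\sum_l(s_l-\sqrt q)^2$ is integrable. □

## 4. An example of divergence

The series $\sum\varepsilon_n$ always converges. Nevertheless, the slowly growing weight in Theorem 3.2(i) cannot be reduced.

**THEOREM 4.1.** *Let $w(n)\ge0$ and $w(n)=o((\log\log n)^2)$. There are Polish spaces $X,Y$ and PD's $\mu,\nu,R$ satisfying (1.1) such that $1/2\le q\le2$ and $\sum w(n)\varepsilon_n<\infty$, but*

$$\liminf q_n=0,\qquad\limsup q_n=\infty\qquad R\text{-a.e.}$$

We first construct a finite chain of *I*-projections whose densities oscillate although its total divergence is small. Then we make the IPFP follow that chain. An infinite product of such examples proves the theorem.

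Fix an integer $A\ne0$. In the next two lemmas, $C$ and the implied constants depend only on $A$, and $J$ is a sufficiently large integer. Put

$$k=J+1,\quad\gamma=A/\log J,\quad D=(6J)!,\quad\theta=2\gamma/D,\quad B=e^{J^2}.$$

On $\mathbb Z^k$, with unit vectors $\mathbf e_i$, define $\xi_i(z)=\theta z_i$ and $g_j=\sum_{l>j}\xi_l$ for $0\le j\le k$.

**LEMMA 4.1.** *There is a PD $\pi$ on $\mathbb Z^k\cap[-B,B]^k$ with the following properties.*

(a) *$\int z_ie^{g_j}d\pi=0$ for $1\le i\le j\le k$.*

(b) *On its support, $|g_0|\le4|\gamma|$ and $|g_j|\le C$ for all $j$. The points $0,\mathbf e_1,\dots,\mathbf e_k$ each have mass at least $1/(Ck)$.*

(c) *With probability at least $1/C$, we have $|g_j+A|\le1/4$ for some $1\le j\le J$.*

PROOF. For integers $t$, let $F(t)=\gamma\sum_{s=1}^{|t|}(s-\frac12)^{-1}$. Then $F(t)-F(t-1)=\gamma/(t-\frac12)$ for all $t$, and $|F(t)|\le C$ for $|t|\le3J$.

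For each integer $\omega\in[-2J,3J]$, place the mass $e^{F(\omega)}/J$ at the lattice point

$$z_l=\frac D{2\omega-2l+1}\quad(l\le J),\qquad z_k=-\sum_{l\le J}z_l .$$

Call the resulting measure $\sigma$. At the point indexed by $\omega$,

$$g_j=F(\omega-j)-F(\omega)\quad(j\le J),\qquad g_0=g_k=0. \tag{4.1}$$

We estimate how far $\sigma$ is from satisfying (a). Set

$$M_{il}=\int\xi_i\,(e^{g_{l-1}}-e^{g_l})\,d\sigma .$$

For $i,l\le J$, substituting $v=\omega-l+\frac12$ and $d=l-i$ gives

$$M_{il}=\frac{\gamma^2}J\sum_v\frac{h(v)}{v(v+d)},\qquad h(v)=\frac v\gamma\big(e^{F(v+1/2)}-e^{F(v-1/2)}\big).$$

The function $h$ is even, and $h(v)$ lies between the two values $e^{F(v\pm1/2)}$. In particular $|M_{ii}|\le C\gamma^2/J$.

Let $d\ne0$. All half-integers with $|v|<2J$ occur in the sum, and the remaining terms contribute $O(1/J)$. The sum of $(v^2-d^2)^{-1}$ over all half-integers telescopes to zero, so over $|v|<2J$ it is $O(1/J)$. Pairing $v$ with $-v$, we obtain

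$$\sum_v\frac{h(v)}{v(v+d)}=\sum_{|v|<2J}\frac{h(v)-e^{F(d)}}{v^2-d^2}+O(1/J).$$

Comparison with an integral shows that $|F(v\pm\frac12)-F(d)|\le4\big|\gamma\log|v/d|\big|$. The function $(\log t)/(t^2-1)$ is positive, decreasing and integrable on $(0,\infty)$. Hence the last sum is $O(|\gamma/d|)$, and

$$\sum_{i,l}|M_{il}|\le C\gamma^2(1+|\gamma|\log J)\le C\gamma^2. \tag{4.2}$$

The indices $i=k$ and $l=k$ may be included in (4.2), because all row and column sums of $M$ vanish by (4.1).

The same pairing gives, for $i\le J$,

$$\int\xi_ie^{g_i}d\sigma=\frac\gamma J\sum_v\frac{e^{F(v-1/2)}}v=O(|\gamma|/J).$$

This integral differs from $\int\xi_i\,d\sigma$ by $\sum_{l>i}M_{il}$. Since $\sum_i\xi_i=0$ on the support of $\sigma$, it follows that

$$\sum_{i\le k}\Big|\int\xi_i\,d\sigma\Big|\le C|\gamma|. \tag{4.3}$$

Now add masses to $\sigma$ in three stages.

First, for each $i<l$, add the mass $|M_{il}|/(2\gamma(e^{2\gamma}-1))$ at $D(\mathbf e_l-\operatorname{sgn}(M_{il})\mathbf e_i)$. This cancels $M_{il}$ and changes no other entry above the diagonal. By (4.2) the total added mass is at most $C$, so (4.3) persists with a larger constant.

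Second, cancel all the means $\int\xi_i\,d\sigma$ by masses at the points $\pm D\mathbf e_i$. By (4.3), a total mass $C$ suffices.

Third, add the mass $1/k$ at $0$ and at each $\pm\mathbf e_i$. The last two stages do not affect entries above the diagonal.

The total mass now lies between $1$ and $C$. Let $\pi$ be the normalized measure. Assertion (a) follows from $e^{g_j}=1+\sum_{l>j}(e^{g_{l-1}}-e^{g_l})$, and (b) is clear from the construction. For (c), take $J/2\le\omega\le J$ and $j=\omega$ in (4.1). Then $g_j=-F(\omega)$, which tends to $-A$ uniformly as $J\to\infty$. □

**LEMMA 4.2.** *Let $w$ be as in Theorem 4.1. For each large $J$ there are PD's $\mu,\nu,R$, with $X=Y=\mathbb Z^k$, which satisfy (1.1) and*

$$|\log q|\le C|\gamma|,\qquad Q\big(|\log(q_n/q)+A|\le1\text{ for some }n\ge J\big)\ge1/C. \tag{4.4}$$

*For these examples, $\sum_nw(n)\varepsilon_n\to0$ as $J\to\infty$.*

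PROOF. Let $\pi_j=e^{g_j-c_j}\pi$, with $c_j$ chosen to make it a PD. Thus $\pi_k=\pi$. By Lemma 4.1(a), $I(\pi\|\pi_j)=c_j$ and $I(\pi_j\|\pi_0)=c_0-c_j$. As $g_0$ has $\pi$-mean zero and $|g_0|\le4|\gamma|$,

$$0\le c_j\le c_0\le C\gamma^2\le1/4 .$$

Put $L_i=\exp(iJ^4)$, and let $\mu(x)$ be proportional to $\exp(-\sum_i|x_i|/L_i)$. Define

$$S_j(x,x+z)=\mu(x)\pi_j(z),\qquad R=S_0,\qquad\nu=\mu*\pi .$$

Translation by a vector in $[-B,B]^k$ changes $\mu$ by a factor $1+O(B/L_1)$. In particular $\mu/2\le\nu\le2\mu$.

With $\ell_j(x)=\theta\sum_{i\le j}x_i$ we have

$$\log(dS_j/dR)=\ell_j(x)-\ell_j(y)+c_0-c_j .$$

Under both $\mu$ and $\nu$, the function $\ell_j$ has mean zero and norm at most $CL_j$. Hence $I(P\|R)=I(P\|S_k)+c_0$ for $P\in\mathcal E$. Thus $Q=S_k$ and $\sum\varepsilon_n=c_0$, and the first part of (4.4) holds. Lemma 2.2 and (2.4) give, for $1\le j\le k$,

$$H^2(\tilde Q_n,S_j)\le\sum_{i\le n+1}\varepsilon_i-(c_0-c_j)+C\sqrt{\varepsilon_{n+1}}\Big(L_j+\sum_{i\le n}\sqrt{\varepsilon_i}\Big). \tag{4.5}$$

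*(a) A nearly feasible PD close to $S_j$.* Fix $1\le j\le J$ and put $\nabla_i=\delta_{\mathbf e_i}-\delta_0$. Joining $0$ to $z$ by a shortest lattice path, we can write

$$\delta_z-\delta_0=\sum_i\nabla_i*\tau_{z,i},$$

where the signed measure $\tau_{z,i}$ lies on the path and has total mass $z_i$ and total variation $|z_i|$. Integration with respect to $\pi_j-\pi$ gives $\pi_j-\pi=\sum_i\nabla_i*\tau_i$. Each $\tau_i$ is supported in $[-B,B]^k$ and has total variation at most $2B$. For $i\le j$ its total mass is zero, by Lemma 4.1(a).

The functions $\psi_i=\tau_i*\mu$ therefore satisfy

$$|\psi_i|\le CB^2\mu/L_1\quad(i\le j),\qquad|\nabla_i*\psi_i|\le CB\mu/L_i\quad(i\le k).$$

Define

$$P(x,x+z)=\mu(x)\pi_j(z)-\sum_{i\le j}\psi_i(x)\nabla_i(z).$$

By Lemma 4.1(b), $|dP/dS_j-1|\le Ck^2B^2/L_1\le1/B$. So $P$ is a PD with $I(P\|R)\le c_0-c_j+C/B$. Its first marginal is $\mu$, and its second is

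$$\nu+\sum_{i>j}\nabla_i*\psi_i=(1+\rho)\nu,\qquad|\rho|\le CB/L_{j+1}.$$

By (2.4), $\int|u_i|\,d\lambda_i\le4\sqrt{\varepsilon_i}$. Also $\sum_{i\le n}\sqrt{\varepsilon_i}\le\sqrt n$. Since $\sum_{i\le n}\int u_i\,dP=\int\log q_n\,dP\le I(P\|R)$, we conclude that

$$\sum_{i\le n}\varepsilon_i\le c_0-c_j+C/B+CB\sqrt n/L_{j+1}. \tag{4.6}$$

*(b) The iterates pass close to $S_j$.* The sum of $1/n$ over $L_j^2\le n\le L_{j+1}^2/B^4$ exceeds $J^4$. Some $n_j$ in this range therefore satisfies $n_j\varepsilon_{n_j+1}\le J^{-4}$. By (4.5) and (4.6),

$$H^2(Q_{n_j},S_j)\le CJ^{-2}.$$

Since $dS_j/dQ=e^{g_j-c_j}\ge1/C$, Chebyshev's inequality shows that

$$|\log(q_{n_j}/q)-g_j(y-x)+c_j|\le1/2$$

outside a set of $Q$-probability $CJ^{-2}$. These inequalities hold simultaneously for $j=1,\dots,J$ outside a set of probability $C/J$. Under $Q$, the difference $y-x$ has distribution $\pi$. Thus Lemma 4.1(c) completes the proof of (4.4).

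*(c) The weighted sum.* Taking $j=k$ in (4.5), we get

$$\sum_{i>n+1}\varepsilon_i\le C\sqrt{\varepsilon_{n+1}}\Big(L_k+\sum_{i\le n}\sqrt{\varepsilon_i}\Big).$$

Divide by $n$ and sum over $n\ge N=\lceil L_k^2\rceil$. On the right apply the Cauchy–Schwarz inequality and Hardy's inequality

$$\sum_n\Big(\frac1n\sum_{i\le n}\sqrt{\varepsilon_i}\Big)^2\le4\sum_i\varepsilon_i .$$

On the left, each $\varepsilon_i$ with $i>N^2$ receives a coefficient at least $\frac13\log i$. The result is $\sum_{i>N^2}\varepsilon_i\log i\le C\sqrt{c_0}\le C|\gamma|$. For large $J$, therefore,

$$\sum_nw(n)\varepsilon_n\le C\gamma^2\max_{n\le N^2}w(n)+C|\gamma| .$$

As $\log\log N^2=O(\log J)$, the maximum is $o(\log^2J)$, and the right side tends to zero. □

PROOF OF THEOREM 4.1. Let $A_1,A_2,\dots$ take every nonzero integer value infinitely often. For each $p$, choose an example from Lemma 4.2, marked by a superscript $(p)$, with $A=A_p$ and with $J\ge p$ so large that

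$$|\log q^{(p)}|\le2^{-p-1},\qquad\sum_nw(n)\varepsilon_n^{(p)}\le2^{-p}.$$

Let $X,Y,\mu,\nu,R$ be the products over $p$. The PD $\prod Q^{(p)}$ belongs to $\mathcal E$ and has $R$-density between $1/2$ and $2$. In particular (1.1) holds.

By induction, $Q_n=\prod Q_n^{(p)}$ and $\varepsilon_n=\sum_p\varepsilon_n^{(p)}$. Indeed, this product lies in $\mathcal E_n$. By additivity of divergence, its divergence from $Q_{n-1}$ equals that between the relevant marginals, which is the least possible value.

Lemma 2.3 now shows that the minimum of $I(\cdot\|R)$ on $\mathcal E$ is $\sum_pI(Q^{(p)}\|R^{(p)})$, so $Q=\prod Q^{(p)}$. Also $\sum w(n)\varepsilon_n\le1$.

Put $\eta_n=\log(q_n/q)$, and define $\eta_n^{(p)}$ in the same way for the $p$th factor. Under $Q$, the difference $\eta_n-\eta_n^{(p)}$ is independent of that factor. It is the log-density of $Q_n$ with respect to $Q$ on the remaining factors, whence

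$$Q\big(|\eta_n-\eta_n^{(p)}|>1\big)\le2|Q_n-Q|\to0$$

uniformly in $p$.

Fix $A$ and take a large $p$ with $A_p=A$. Condition on the first $n\ge p$ for which $|\eta_n^{(p)}+A|\le1$, when there is one. Independence and (4.4) give

$$Q\big(|\eta_n+A|\le2\text{ for some }n\ge p\big)\ge1/(2C),$$

with $C$ depending only on $A$. Hence, for every nonzero integer $A$, the inequality $|\eta_n+A|\le2$ holds infinitely often with positive probability.

Each factor is countable, so $\eta_n^{(p)}\to0$ almost surely for fixed $p$, by Lemma 2.3. Thus $\liminf\eta_n$ and $\limsup\eta_n$ are, up to null sets, tail variables of the independent factors. By the zero–one law they are constant. The preceding paragraph forces these constants to be $-\infty$ and $+\infty$. Since $1/2\le q\le2$, the theorem follows. □

## REFERENCES

[1] BRANNAN, Z. and GEROLIN, A. (2027). Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181.

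[2] BROSSARD, J. and LEURIDAN, C. (2018). Iterated proportional fitting procedure and infinite products of stochastic matrices. *Séminaire de Probabilités XLIX*. Springer, Cham.

[3] BURKHOLDER, D. L. and CHOW, Y. S. (1961). Iterates of conditional expectation operators. *Proc. Amer. Math. Soc.* **12** 490–495.

[4] CHEN, Y., GEORGIOU, T. and PAVON, M. (2016). Entropic and displacement interpolation: a computational approach using the Hilbert metric. *SIAM J. Appl. Math.* **76** 2375–2396.

[5] CONFORTI, G., DURMUS, A. and GRECO, G. (2023). Quantitative contraction rates for Sinkhorn's algorithm: beyond bounded costs and compact marginals. arXiv:2304.04451.

[6] CSISZÁR, I. (1975). *I*-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

[7] GAPOSHKIN, V. F. (1981). Individual ergodic theorem for normal operators in $L_2$. *Funct. Anal. Appl.* **15** 14–18.

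[8] GHOSAL, P. and NUTZ, M. (2022). On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.

[9] KASHIN, B. S. and SAAKYAN, A. A. (1989). *Orthogonal Series*. Amer. Math. Soc., Providence.

[10] KULLBACK, S. (1968). Probability densities with given marginals. *Ann. Math. Statist.* **39** 1236–1243.

[11] LÉGER, F. (2021). A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.* **84** 1843–1855.

[12] NUTZ, M. (2021). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.

[13] NUTZ, M. and WIESEL, J. (2023). Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm. *Ann. Probab.* **51** 699–722.

[14] RÜSCHENDORF, L. (1995). Convergence of the iterative proportional fitting procedure. *Ann. Statist.* **23** 1160–1174.

[15] SAKAI, M. (1995). Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.* **59** 109–120.

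[16] STEIN, E. M. (1961). On the maximal ergodic theorem. *Proc. Nat. Acad. Sci. U.S.A.* **47** 1894–1897.
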